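# On the approximability of the optimal KKT error estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** The error estimator $E_1(\mathbf x)$ of Hager and Mico-Umutesi is the smallest Euclidean KKT residual that any choice of multipliers attains at $\mathbf x$. Nearly matching bounds are obtained for its approximation in polynomial time. If $\mathbf x\ge\mathbf 0$ has $n$ components, $p$ of them positive, then convex quadratic programming yields the ratio $O(1+\sqrt{p/\log n})$. Unless 3-SAT has subexponential algorithms, there is a constant $C$ for which the ratio $\sqrt n/(\log n)^C$ is impossible. Under the randomized exponential time hypothesis, the ratio $o(\sqrt{p/\log n})$ is impossible. Both lower bounds hold at feasible zero-one points of linear programs whose coefficients have polynomially many bits. They follow from bounds for the problem of minimizing, over a polyhedron, the number of nonzeros in a prescribed set of coordinates. The main tool is a linear program of nearly linear size that simulates sparse probability distributions on an exponentially large set.

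**Keywords** KKT residual · Error estimation · Multiplier estimates · Sparse solutions · Hardness of approximation

## 1 Introduction

An approximate solution of a constrained problem is usually judged by its KKT residual. The residual depends on the multipliers, so a good point can be rejected because its multipliers were chosen badly. Consider the problem

$$\min\{f(\mathbf x):\mathbf h(\mathbf x)=\mathbf 0,\ \mathbf x\ge\mathbf 0,\ \mathbf x\in\mathbb R^n\},\tag{1.1}$$

with Lagrangian $\mathcal L=f(\mathbf x)+\boldsymbol\lambda^{\mathsf T}\mathbf h(\mathbf x)-\boldsymbol\mu^{\mathsf T}\mathbf x$. Hager and Mico-Umutesi [11] study the residual given by

$$E_1(\mathbf x,\boldsymbol\lambda,\boldsymbol\mu)^2=\|\nabla_x\mathcal L(\mathbf x,\boldsymbol\lambda,\boldsymbol\mu)\|^2+\|\mathbf h(\mathbf x)\|^2+\sum_{i=1}^n\min\{x_i,\mu_i\}^2 .$$

Near a KKT point satisfying the second-order sufficient conditions, it bounds the error without any need for strict complementarity. To make the residual as small as possible, they propose

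$$E_1(\mathbf x)=\min_{\boldsymbol\lambda,\boldsymbol\mu}E_1(\mathbf x,\boldsymbol\lambda,\boldsymbol\mu).\tag{1.2}$$

This problem is nonconvex, and their algorithm seeks a stationary point. We ask how close any efficient method can come to the minimum.

An *estimator* is an algorithm that receives rational values of $\mathbf x\ge\mathbf 0$, $\nabla f(\mathbf x)$, $\mathbf h(\mathbf x)$, and $\nabla\mathbf h(\mathbf x)$, and returns a number $\hat E^2$. It has *ratio* $\rho$ on an instance if $E_1(\mathbf x)\le\hat E\le\rho E_1(\mathbf x)$. Every rule for choosing multipliers gives an estimator. Our lower bounds use the following hypotheses.

H1. For some $\gamma>0$, no deterministic algorithm decides 3-SAT with $s$ clauses in time $2^{O(s^\gamma)}$.

H2. For some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT with $s$ variables in time $O(2^{\gamma s})$.

H2 is the randomized form of the exponential time hypothesis [12], and it implies H1. Let $p$ be the number of positive components of $\mathbf x$, which is the number of nonconvex terms in (1.2). We prove three facts about polynomial-time estimators.

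1. For every $\kappa>0$, the ratio $\sqrt2+\kappa\sqrt{p/\log n}$ is achievable (Theorem 3.1).
2. Under H2, every estimator fails to have ratio $\kappa\sqrt{p/\log n}$ for some $\kappa>0$, on infinitely many instances with $p\ge n^\kappa$ (Theorem 6.2).
3. Under H1, there is a constant $C$ such that no estimator has ratio $\sqrt n/(\log n)^C$ (Theorem 8.2).

The third is the main result. It shows that under H1 the best ratio is $\sqrt n/(\log n)^{\Theta(1)}$. These statements concern the residual. They do not assert that the distance to a solution is hard to compute, which would be false for linear programs.

Oberlin and Wright [16] treat an $\ell_1$ version of (1.2) as a linear program with equilibrium constraints. Alexeev and Ward [1] prove NP-hardness for truncated quadratic minimization. Our analysis goes through sparse solutions of linear systems. For these, Arora et al. [4] and Amaldi and Kann [3] exclude the ratios $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms, while the algorithms in [2, 6] for the finite field problem have ratio $O(n/\log n)$. Recent work includes polynomial hardness factors for closest vectors and nearest codewords [17], further results for lattices and codes [24], and bounds in terms of the condition number for sparse least squares [14].

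We claim no priority for hardness factors of the form $n^{1-\epsilon}$ in sparsity problems. Our contribution is to come within a polylogarithmic factor of the upper bound in terms of $n$, and within a constant factor in terms of $p$. The proofs use a feature of (1.2): when $x_i=0$, a positive multiplier $\mu_i$ is free of charge. They do not cover the sparsity problem in which every coordinate is counted.

Several ideas are borrowed. Consistent local distributions are due to Sherali and Adams [19], and the decoding of a global solution from sparse consistent tables appears in [17]. Umans [21] uses dispersers to prove inapproximability. Linear lossless hashing and the filtering of prefixes come from sparse recovery [8, 9]. Proposition 7.1 adapts the sum-check argument [15], and Proposition 7.2 resembles bit-fixing routing [22]. The second round in Sect. 8 is modeled on repeated extraction [23].

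Section 2 collects the results that we quote. Section 3 gives the upper bound, and Sect. 4 relates $E_1$ to sparsity. Section 5 constructs hash functions, and Sect. 6 proves the lower bound in terms of $p$. Section 7 contains the central construction, which Sect. 8 turns into the lower bound in terms of $n$.

**Notation** Logarithms have base 2, $[u]_+=\max\{u,0\}$, and $\mathbb F$ is the field with two elements. Binary strings are padded on the right with zeros when necessary. Measures are nonnegative, and $|\nu|$ is the mass of $\nu$. Distances between probability distributions are in total variation. A family is a finite list of maps, and $\mathbb E$ is the average over its members.

## 2 Results from complexity theory

A family of maps $H$ is *$(K,\epsilon)$-lossless* if $\mathbb E|H(A)|\ge(1-\epsilon)|A|$ for every set $A$ with $|A|\le K$. We need the following known results.

**Theorem 2.1** *In* (b)–(d)*, let $L\ge2$, $1\le k\le L$, and $0<\epsilon\le1/2$. Each map can be evaluated from its index in time polynomial in $L/\epsilon$.*

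(a) (PCP theorem [5]) *There are $\gamma_0>0$ and a polynomial-time transformation of 3-CNF formulas that preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\gamma_0$ of the output clauses.*

(b) (Condensers [10]; see [8, Theorem 12]) *There is a $(2^k,\epsilon)$-lossless family of $(L/\epsilon)^{O(1)}$ maps $\mathbb F^L\to\mathbb F^w$, where $w\le2k+O(\log(L/\epsilon))$.*

(c) (Extractors [18]; see [7] for linearity) *There is an integer $c_0=O(\log^3(L/\epsilon))$ such that, if $k>c_0$, some family of at most $2^{c_0}$ linear maps $\mathbb F^L\to\mathbb F^{k-c_0}$ has the following property. Whenever $|A|\ge2^k$, the image of the uniform distribution on $A$ has average distance at most $\epsilon$ from the uniform distribution.*

(d) (Dispersers [20]) *For an absolute integer constant $\alpha$, there is a family of at most $L^\alpha$ maps $\Gamma:\mathbb F^L\to\mathbb F^k$ with the following property. If $|S|<2^{k-1}$, then at most $2^kL^\alpha$ strings are mapped into $S$ by every $\Gamma$.*

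We also use the fact that a rational convex quadratic program with finite value can be solved exactly in polynomial time [13]. In particular, its value has polynomial bit length.

## 3 An estimator based on convex programs

When $x_i\ge0$, we have $\min\{x_i,\mu_i\}^2=\min\{\mu_i^2,\ x_i^2+[-\mu_i]_+^2\}$. Consequently,

$$E_1(\mathbf x)^2=\min_{S\subset\{1,\dots,n\}}\Big\{Q(S)+\sum_{i\in S}x_i^2\Big\},\tag{3.1}$$

where

$$Q(S)=\|\mathbf h(\mathbf x)\|^2+\min_{\boldsymbol\lambda,\boldsymbol\mu}\Big\{\|\nabla_x\mathcal L\|^2+\sum_{i\notin S}\mu_i^2+\sum_{i\in S}[-\mu_i]_+^2\Big\}.$$

Each $Q(S)$ is the value of a convex quadratic program, and $Q$ does not increase when $S$ grows. We may therefore assume that $S$ contains $Z=\{i:x_i=0\}$.

Number the positive components so that $x_1\le\dots\le x_p$, and fix an integer $q\ge1$. For each $j\le p$, cut $\{1,\dots,j\}$ into at most $q$ consecutive groups of size at most $\lceil p/q\rceil$. Let $\hat E^2$ be the minimum in (3.1) over the sets consisting of $Z$ and some of the groups for a single $j$.

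Let $S^*\supset Z$ be optimal. If $S^*=Z$, then $\hat E=E_1(\mathbf x)$. Otherwise, let $j$ be the largest index in $S^*\setminus Z$, and let $S$ consist of $Z$ and the groups that meet $S^*$. The components in the last of these groups are at most $x_j$. Those in any other are at most $x_i$, where $i$ is an element of $S^*$ in the next selected group. Each element of $S^*$ is used at most twice in this way. Hence

$$\sum_{i\in S}x_i^2\le2\lceil p/q\rceil\sum_{i\in S^*}x_i^2 .$$

Since $Q(S)\le Q(S^*)$, we have proved the upper bound.

**Theorem 3.1** *If $\mathbf x\ge\mathbf 0$ has $p\ge1$ positive components, then at most $p2^q$ convex quadratic programs give an estimate with ratio $\sqrt{2\lceil p/q\rceil}$. For fixed $\kappa>0$ and $n\ge2$, the choice $q=\lceil2\kappa^{-2}\log n\rceil$ gives the ratio $\sqrt2+\kappa\sqrt{p/\log n}$ in polynomial time.*

## 4 Sparsity associated with $E_1$

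A *marked polyhedron* is a set $\mathcal P=\{\mathbf r\in\mathbb R^n:\mathbf{Br}=\mathbf b,\ \mathbf r\ge\mathbf 0\}$ with rational data, together with a set of marked variables. Let $\operatorname{opt}\mathcal P$ be the least number of nonzero marked variables at a point of $\mathcal P$, with $\operatorname{opt}\emptyset=\infty$.

**Proposition 4.1** *From a nonempty marked polyhedron, one can construct in polynomial time a solvable linear program (1.1) in $n$ variables such that the indicator vector $\mathbf x$ of the marked set is feasible and $E_1(\mathbf x)^2=\operatorname{opt}\mathcal P$.*

*Proof* Compute $\mathbf c\in\mathcal P$ and a matrix $\mathbf A$ whose rows span the null space of $\mathbf B$. For $\theta>0$, consider

$$\min\{\theta\mathbf c^{\mathsf T}\mathbf z:\mathbf A(\mathbf z-\mathbf x)=\mathbf 0,\ \mathbf z\ge\mathbf 0\}.$$

This program is solvable because $\mathbf c\ge\mathbf 0$. By homogeneity, $Q(S)=\theta^2Q_1(S)$, where $Q_1$ corresponds to $\theta=1$. We have $Q_1(S)=0$ exactly when some $\boldsymbol\mu=\mathbf c+\mathbf A^{\mathsf T}\boldsymbol\lambda$ is nonnegative and supported in $S$, that is, when $S$ supports a point of $\mathcal P$. Otherwise $Q_1(S)\ge2^{-\beta}$, where $\beta$ is polynomial in the input length and independent of $S$. Take $\theta=n2^\beta$. Then every nonzero $Q(S)$ is at least $n$, and (3.1) gives the result. □

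In the reductions below, an empty polyhedron certifies that the given formula is unsatisfiable. This case is detected by linear programming.

## 5 Lossless hashing

**Proposition 5.1** *Let a family be $(K,\epsilon)$-lossless, and let $\nu$ have at most $KK'$ support points, where $K$ and $K'$ are positive integers. For each map $H$, one can delete points so that at most $K'$ remain in every fiber of $H$, and so that the average deleted mass is at most $\epsilon|\nu|$.*

*Proof* By splitting the support into $K'$ parts, we may assume that $K'=1$. Keep a heaviest point of each fiber. The retained mass is $\int_0^\infty|H(\{z:\nu(z)>u\})|\,du$, whose average is at least $(1-\epsilon)|\nu|$. □

Let $L=2^d$, and index the coordinates of $z\in\mathbb F^L$ by $\{0,1\}^d$. For $r\in(\mathbb F_{2^b})^d$, let $G_rz$ be the value at $r$ of the multilinear polynomial that interpolates $z$. We view $G_r$ as a binary $b\times L$ matrix and call it a *tag*. A nonzero polynomial of degree at most $d$ vanishes on at most a fraction $d2^{-b}$ of the points. Thus

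$$\text{if }z\ne z',\text{ then }Gz=Gz'\text{ for at most a fraction }d2^{-b}\text{ of the tags }G.\tag{5.1}$$

We also need hash functions that can be cut off at any length. Write $H_j$ for the first $j$ rows of a matrix $H$.

**Proposition 5.2** *For $L=2^d\ge2$ and $0<\epsilon\le1/2$, there are an integer $c=\log^{O(1)}(L/\epsilon)$ and a family $\mathcal H$ of at most $2^c$ binary $L\times L$ matrices, constructible in time $2^{O(c)}$, such that $\{H_j:H\in\mathcal H\}$ is $(2^{[j-c]_+},\epsilon)$-lossless for every $0\le j\le L$.*

*Proof* Put $\epsilon_1=\epsilon/(3d)$. Let $c_0$ be given by Theorem 2.1(c) for length $2L$ and error $\epsilon_1$. Put $b=c_0+2+\lceil\log(d/\epsilon_1)\rceil$ and $c_1=b+c_0$.

For $t\le L/2$, we first construct a $(2^{[t-c_1]_+},3\epsilon_1)$-lossless family of linear maps on $\mathbb F^{2t}$ with at most $t$ rows. This is trivial if $t\le c_1$. Otherwise let $k=t-b$, and use the maps $z\mapsto(F(z,0),Gz)$. Here $F$ is an extractor map on $\mathbb F^L\times\mathbb F^L$ with parameter $k$, and $G$ is an independent tag.

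Given a nonempty set $A$ with $|A|\le2^k$, choose $A'\subset\mathbb F^L$ with $2^k\le|A\times A'|\le2^{k+1}$. A fiber of $F$ containing more than $2^{c_0+2}$ points of $A\times A'$ has more than twice the uniform probability. On average, such fibers therefore contain at most a fraction $2\epsilon_1$ of $A\times A'$. By linearity, the same bound holds for the fibers of $F(\cdot,0)$ on $A$. By (5.1), any other point of $A$ shares its tag with another point of its fiber with probability at most $\epsilon_1$. Hence the family is lossless as claimed.

Enlarge each row space to dimension $t$, and complete a basis. This gives a family $\mathcal M_t$ of invertible $2t\times2t$ matrices $M$, with halves $M^1$ and $M^2$, whose top halves $M^1$ have the same lossless property. Define

$$\mathcal H^1=\{(1)\},\qquad\mathcal H^{2t}=\{\operatorname{diag}(H,H)M:H\in\mathcal H^t,\ M\in\mathcal M_t\}.$$

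Suppose that the first $j$ rows of $\mathcal H^t$ are $(2^{[j-c']_+},\epsilon')$-lossless for all $j$. We claim that the same holds for $\mathcal H^{2t}$ with $c'+c_1$ and $\epsilon'+3\epsilon_1$.

*Case 1: $j\le t$.* The first $j$ rows form the composition $H_jM^1$ of independent lossless maps, and the errors add.

*Case 2: $j>t$.* The first $j$ rows are $(M^1,H_{j-t}M^2)$. Apply Proposition 5.1 to $M^1$ with $K'=2^{[j-t-c']_+}$. On each fiber of $M^1$, the map $M^2$ is injective. So $H_{j-t}M^2$ loses on average at most a fraction $\epsilon'$ of the remaining points.

After $d$ steps we obtain $\mathcal H=\mathcal H^L$, with the stated size and error. □

## 6 The threshold in terms of $p$

A *label system* has $N$ nodes. Each node has a set of valid labels and a list of *words*, which are functions of the label. A *link* joins two words of equal length at different nodes. The system is *solvable* if valid labels can be chosen so that linked words agree. It is *$(K,\delta)$-solvable* if each node can be given a probability distribution on at most $K$ valid labels so that the distributions of linked words are within distance $\delta$.

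Consider a constraint problem whose variables take values in $\mathbb F^w$, with at most three variables in each constraint. Place the variables at leaves of a complete $R$-ary tree of height $\tau$. Let $\mathcal C$ be a $(K,\epsilon)$-lossless family of maps $(\mathbb F^w)^R\to\mathbb F^w$. We form a label system as follows.

- There is a node $(\chi,\mathbf C)$ for each constraint $\chi$ and each $\mathbf C=(C_1,\dots,C_\tau)\in\mathcal C^\tau$.
- A label consists of a word $W_v\in(\mathbb F^w)^R$ for each internal vertex $v$ above a variable of $\chi$. The word has one entry for each child of $v$.
- A label is valid if the leaf entries satisfy $\chi$ and, for each such $v$ of height $j<\tau$, the entry for $v$ in its parent's word is $C_j(W_v)$.
- If $v$ has height $j$, two occurrences of $W_v$ are linked whenever their nodes have the same $C_1,\dots,C_{j-1}$.

**Proposition 6.1** *If the constraint problem is satisfiable, the label system is solvable. If the label system is $(K,\delta)$-solvable, some assignment violates at most a fraction $3\tau(\epsilon+\delta)+\delta$ of the constraints.*

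*Proof* For the first assertion, compute the words from the leaves upward.

For the second, consider a vertex $v$ of height $j$ and a choice of $C_1,\dots,C_{j-1}$. Take the distribution of one of the linked occurrences of $W_v$ as a reference. It does not depend on $C_j$. By Proposition 5.1, for each $C_j$ there is a decoder that recovers $W_v$ from $C_j(W_v)$, with average failure probability at most $\epsilon$ under the reference distribution. Vertices that occur in no label receive arbitrary decoders.

For fixed $\mathbf C$, the decoders turn any root word into an assignment. Draw $\mathbf C$ uniformly, and then draw a label at $(\chi,\mathbf C)$. With probability at least $1-3\tau(\epsilon+\delta)$, all decoders above the variables of $\chi$ succeed. In that event, the assignment decoded from the root word satisfies $\chi$. Drawing the root word from its reference distribution instead changes the probability by at most $\delta$. The resulting random assignment does not depend on $\chi$, so averaging over $\chi$ completes the proof. □

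We apply this to a 3-CNF formula with $s$ variables. Fix $\tau$, and split the variables into $2^\tau$ blocks of at most $w=\lceil s/2^\tau\rceil$ bits. For each of the $8^\tau$ triples of blocks, let one constraint impose all the clauses contained in those blocks. Put $R=2$, $K=2^{\lfloor w/2\rfloor}$, and $\epsilon=1/(4\tau8^\tau)$.

Let $\mathcal C$ consist of $D=6/\epsilon$ independent random functions. Reveal their values on a set of $i\le K$ points one at a time. Each value repeats an earlier value of the same function with probability at most $2^{-w/2}$. The probability of at least $\epsilon Di$ repetitions is therefore at most $2^{Di-3wi}$. There are at most $2^{2wi}$ sets of size $i$, so $\mathcal C$ is $(K,\epsilon)$-lossless with probability $1-o(1)$ as $s\to\infty$.

The number $N$ of nodes depends only on $\tau$. Introduce a nonnegative variable for each node and valid label, for a total of at most $n_0=N2^{6\tau w}$. Require that the variables of each node sum to one and that linked words have equal distributions. If the formula is satisfiable, there is a solution with $N$ nonzeros. If it is not, Proposition 6.1 shows that every solution has more than $K$ nonzeros, since $3\tau\epsilon<8^{-\tau}$.

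Now add $p=K$ marked variables. Attach each old variable to $D'=\lceil\log n_0\rceil+3$ independently chosen marked variables, and set each marked variable equal to the sum of those attached to it. The probability that some $K$ old variables are attached to at most $p/2$ marked variables in total is at most $n_0^K2^p2^{-D'K}\le4^{-K}$. Hence, with probability $1-o(1)$,

$$\operatorname{opt}\mathcal P\le ND'\le c_\tau\log n\ \text{ if the formula is satisfiable},\qquad\operatorname{opt}\mathcal P>p/2\ \text{ otherwise}.$$

Here $n$ is the total number of variables, $c_\tau$ depends only on $\tau$, and $p\ge n^{1/(13\tau)}$ for large $s$.

Given a polynomial-time estimator, apply it through Proposition 4.1. For large $s$, the total time is $2^{O(\tau s/2^\tau)}$, with an implied constant independent of $\tau$. Choose $\tau$ so that this is below the bound in H2, and then choose $\kappa<\min\{(2c_\tau)^{-1/2},1/(13\tau)\}$. The ratio $\kappa\sqrt{p/\log n}$ would separate the two cases. This gives the following counterpart of Theorem 3.1.

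**Theorem 6.2** *Assume* H2. *For every polynomial-time estimator, there are $\kappa>0$ and infinitely many instances with $p\ge n^\kappa$ on which it fails to have ratio $\kappa\sqrt{p/\log n}$. The instances are linear programs with a feasible point $\mathbf x\in\{0,1\}^n$.*

## 7 Simulation of sparse distributions

The polyhedron of Sect. 6 has a variable for every label, so $n$ is much larger than $p$. We now represent a distribution on about $2^k$ labels by little more than $2^k$ variables.

A label system has *complexity* $\Lambda$ if its labels have $\Lambda$ bits and each node comes with a circuit of size at most $\Lambda$ that tests validity and outputs the words. Fix such a system and an integer $1\le k\le\Lambda$. We assume that $\Lambda$ exceeds a suitable absolute constant. Let the maps $\Gamma:\mathbb F^\Lambda\to\mathbb F^k$ be those of Theorem 2.1(d), and put $K=2^k\Lambda^\alpha$.

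### 7.1 The polyhedron

The *transcript* of a label $z$ is the following string. For $i=1,\dots,\Lambda$, write $z_i$. After $z_i$, for each $\Gamma$, write the gate values of a circuit that evaluates $\Gamma(z_1\cdots z_i0\cdots0)$, ending with the $k$ output bits in an *output interval*. When this is done for all $i$, write the gate values of the node's circuit, and copy each word into an interval. Finally, pad with zeros to a common length $L=2^d$ with $\Lambda^2\le L\le\Lambda^{O(1)}$.

Every position other than a label bit has a *rule*, which determines it from at most two earlier positions. The rule of the validity bit also requires the value 1. The strings that obey all rules are exactly the transcripts of valid labels.

Put $\epsilon=L^{-5}$, and take $\mathcal H$ and $c$ from Proposition 5.2. Use tags with $b=7d$, so that $Ld2^{-b}\le\epsilon$. Put $\ell=\lceil\log 2K\rceil+2c$. Then $\ell<L$ and $b<L$. For $a\in\mathbb F^L$ and an interval $I$, possibly empty, let $a_I$ be the substring on $I$. We use four kinds of linear maps of $a$.

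- A *source* is a map $H_\ell a_I$ with $H\in\mathcal H$, possibly followed by one coordinate of $a$.
- A *frame* is a source, or a map $(H'_{\ell-j}Ta,\ H_ja_I)$, where $T$ is a source, $H,H'\in\mathcal H$, and $0\le j\le\ell$.
- A *probe* is one coordinate of $Ga'_I$ or $Ha'_I$, where $G$ is a tag, $H\in\mathcal H$, and $a'$ is $a$ with the coordinates outside some interval set to zero.
- A *table* is a frame followed by at most $(d+1)b$ probes, or the map $a_J$ for an output interval $J$.

Every coordinate of $a$ is a probe, as is every initial partial sum of a probe. There are $2^{\log^{O(1)}L}$ tables, each with at most $k+\log^{O(1)}L$ rows.

For each node and each table $T$, introduce nonnegative variables $P_T(t)$ that sum to one, where $t$ ranges over binary vectors with one entry for each row. Within a node, require that

$$\sum_t(-1)^{u\cdot t}P_T(t)=\sum_t(-1)^{u'\cdot t}P_{T'}(t)\quad\text{whenever }u^{\mathsf T}T=u'^{\mathsf T}T'.\tag{7.1}$$

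Taking $u'=0$ shows that $P_T$ is supported on the range of $T$. It is therefore the distribution of $Ta$ for some random string $a$. By Fourier inversion, a linear map that factors through several tables receives the same distribution from each. We may thus write $\Pr[\cdot]$ for events determined by one table, and apply the usual laws of probability within that table. There need not be one random string that serves for all the tables.

We add three groups of linear equations.

1. Each rule is violated with probability zero.
2. If linked words occupy intervals $J$ and $J'$ of their nodes, then $H_\ell a_J$ and $H_\ell a_{J'}$ have the same distribution for every $H\in\mathcal H$.
3. For each $y\in\mathbb F^k$, a marked variable equals $\sum\Pr[a_J=y]$, the sum being over all nodes and output intervals $J$.

This defines a marked polyhedron $\mathcal P$. If the label system is solvable, the transcripts of a solution give a point with at most $NL$ nonzero marked variables.

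### 7.2 Moving mass between tables

Fix a point of $\mathcal P$ and a node. If a probe $\zeta$ involves only coordinates in $I$, write $\zeta(y)$ for its value when $a_I=y$. The first step shows that a correct tag is rarely accompanied by an incorrect probe. No sparsity is assumed here.

**Proposition 7.1** *For every frame $T$, every $t$ and $y\in\mathbb F^{|I|}$, and every such probe $\zeta$,*

$$\mathbb E_G\Pr[Ta=t,\ Ga_I=Gy,\ \zeta(a)\ne\zeta(y)]\le\epsilon\Pr[Ta=t].\tag{7.2}$$

*Proof* Put $\Delta=a_I-y$, and fix a coordinate $i\in\{0,1\}^d$ of $\Delta$. For $G=G_r$, let

$$\Delta_j=G_{(r_1,\dots,r_j,i_{j+1},\dots,i_d)}\Delta .$$

Then $\Delta_0=\Delta(i)$ and $\Delta_d=G\Delta$. By multilinearity, $\Delta_j=(1-r_j)U+r_jV$, where $U$ and $V$ are tags of $\Delta$ that do not depend on $r_j$, and one of them is $\Delta_{j-1}$. One table determines $Ta$, $U$, and $V$. When $(U,V)\ne(0,0)$, at most one value of $r_j$ gives $\Delta_j=0$. Hence

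$$\mathbb E_r\Pr[Ta=t,\ \Delta_{j-1}\ne0,\ \Delta_j=0]\le2^{-b}\Pr[Ta=t].$$

Let $\mathcal E$ be the event that $Ta=t$ and $G\Delta=0$. A union bound in the table that determines $Ta,\Delta_0,\dots,\Delta_d$ gives

$$\mathbb E_G\Pr[\mathcal E,\ \Delta(i)\ne0]\le d2^{-b}\Pr[Ta=t].$$

Now number the coordinates in order, and let $\zeta_i$ be the $i$th partial sum of $\zeta(\Delta)$. In a table containing $T$, the tag, and two more probes, we have

$$\Pr[\mathcal E,\ \zeta_i\ne0]\le\Pr[\mathcal E,\ \zeta_{i-1}\ne0]+\Pr[\mathcal E,\ \Delta(i)\ne0].$$

Summing over $i$ gives (7.2), because $Ld2^{-b}\le\epsilon$. □

Since the event $a_I=y$ is usually not determined by a table, we replace it by agreement of tags. Define

$$\Pi_{T,I}(t,y)=\mathbb E_G\Pr[Ta=t,\ Ga_I=Gy],$$

$$\pi_{H,I}(y)=\mathbb E_G\Pr[H_\ell a_I=H_\ell y,\ Ga_I=Gy].$$

A measure on pairs $(t,y)$ is *simple* if its support points have distinct first components. For such a measure, the right sides of (7.2) sum to at most $\epsilon$ over the support. The *defect* of a measure $\nu$ on $\mathbb F^{|I|}$ is

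$$D_I(\nu)=\mathbb E_H\sum_y[\nu(y)-\pi_{H,I}(y)]_+ .$$

**Proposition 7.2** *Let $T$ be a source, and let $\sigma\le\Pi_{T,I}$ be simple, with $|\sigma|\le1$ and at most $2K$ support points. Then the second marginal $\nu$ of $\sigma$ satisfies $D_I(\nu)\le3L\epsilon$.*

*Proof* Draw $H$ and $H'$ independently. For $0\le j\le\ell$, put

$$T^ja=(H'_{\ell-j}Ta,\ H_ja_I),\qquad\varphi_j(t,y)=(H'_{\ell-j}t,\ H_jy).$$

Fix $j<\ell$, and note that $[\ell-j-c]_++[j-c]_+\ge\log2K$. By Proposition 5.1, we can delete points of $\sigma$ so that each fiber of $H'_{\ell-j}t$ keeps at most $2^{[j-c]_+}$ points. Within each fiber, apply Proposition 5.1 to $H_j$ and the second marginal. After these deletions, $\varphi_j(t,y)$ determines $y$, and the average loss is at most $2\epsilon$.

Let $\sigma'$ be the restriction of $\sigma$ to the points that survive for every $j<\ell$. Then $\mathbb E|\sigma-\sigma'|\le2\ell\epsilon$. Let $\sigma_j$ be the image of $\sigma'$ under $(t,y)\mapsto(\varphi_j(t,y),y)$. It is simple for $j<\ell$. Consider the excess

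$$e_j=\sum_{t,y}[\sigma_j(t,y)-\Pi_{T^j,I}(t,y)]_+ .$$

Applying a linear map to the first component replaces both terms by their images, so it cannot increase the excess. In particular, $e_0=0$. To pass from $T^j$ to $T^{j+1}$, we append coordinate $j+1$ of $Ha_I$ and then drop a row. By (7.2) and the simplicity of $\sigma_j$, the first operation increases the excess by at most $\epsilon$. The second does not increase it.

Hence $e_\ell\le\ell\epsilon$. Since $T^\ell a=H_\ell a_I$, we obtain $D_I(\nu)\le3\ell\epsilon$. □

The loss in Proposition 7.2 does not depend on the mass outside $\sigma$. Mass discarded at one stage therefore causes no further loss at later stages, and the errors merely add.

Consider measures $\nu$ with $|\nu|\le1$ and at most $2K$ support points. Call $\nu$ *anchored on $I$* if, for some $H\in\mathcal H$, we have $\nu\le\pi_{H,I}$ and $H_\ell$ is injective on the support of $\nu$. Any smaller measure is then anchored too. By Proposition 5.1 and averaging over $H$,

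$$\nu\text{ can be made anchored on }I\text{ by removing mass at most }D_I(\nu)+\epsilon.\tag{7.3}$$

Suppose that $\nu$ is anchored on $I=[1,i]$ by $H$, and that $J\subset I$ is an interval. Put $Ta=H_\ell a_I$. Apply (7.2) to the $b$ coordinates of a second tag $G'a_J$, and average over $G'$. This gives

$$\nu(y)\le\Pi_{T,J}(H_\ell y,y_J)+b\epsilon\Pr[Ta=H_\ell y].$$

After the removal of mass at most $b\epsilon$, the image of $\nu$ under $y\mapsto(H_\ell y,y_J)$ therefore satisfies the hypotheses of Proposition 7.2. It follows that the marginal $\nu_J$ of $\nu$ on $J$ satisfies

$$D_J(\nu_J)\le4L\epsilon.\tag{7.4}$$

### 7.3 Recovering the distributions

Suppose now that the set $S\subset\mathbb F^k$ of nonzero marked variables has $|S|<2^{k-1}$. Let $\nu$ be anchored on $[1,i]$, and let $J\subset[1,i]$ be an output interval. We claim that

$$\nu\{y:y_J\notin S\}\le(4L+2)\epsilon.\tag{7.5}$$

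Indeed, $a_J$ is a table, and $\Pr[a_J\in S]=1$. For $z\notin S$, (5.1) therefore gives $\pi_{H,J}(z)\le\epsilon\Pr[H_\ell a_J=H_\ell z]$. Hence a measure anchored on $J$ and supported outside $S$ has mass at most $\epsilon$. The part of $\nu_J$ outside $S$ has defect at most $4L\epsilon$ by (7.4), and (7.3) yields the claim.

Call a prefix *admissible* if it obeys the rules at its positions and each output interval ending before its last position contains an element of $S$. Such a prefix is determined by its label bits $z_1,\dots,z_j$. If $j\ge2$, every $\Gamma$ maps $z_1\cdots z_{j-1}0\cdots0$ into $S$. By Theorem 2.1(d), there are at most $2K$ admissible prefixes of each length.

For $i=0,\dots,L$, we construct a measure $\nu^i$, anchored on $[1,i]$, with $|\nu^i|\ge1-8iL\epsilon$. Its support will consist of admissible prefixes in which every complete output interval contains an element of $S$. Let $\nu^0$ be the unit mass on the empty string.

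Suppose that $\nu^i$ is anchored by $H$. Put $I=[1,i]$, $I'=[1,i+1]$, and $Ta=(H_\ell a_I,a_{i+1})$. By linearity, the equations $Ga_I=Gy$ and $a_{i+1}=\beta$ imply that $Ga_{I'}=G(y\beta)$. Thus

$$\nu^i(y)\le\sum_{\beta\in\mathbb F}\Pi_{T,I'}\big((H_\ell y,\beta),\,y\beta\big).$$

We can therefore split each mass $\nu^i(y)$ between the two extensions of $y$ to obtain a simple measure $\sigma\le\Pi_{T,I'}$. Three deletions follow.

*Step 1.* Delete the strings that violate the rule at position $i+1$, if there is one. With probability one, $a$ differs from any such string in one of the at most three positions of that rule. By (7.2), the loss is at most $3\epsilon$.

*Step 2.* The remaining strings are admissible, so there are at most $2K$ of them. By Proposition 7.2 and (7.3), the second marginal can be anchored on $I'$ with a loss of at most $(3L+1)\epsilon$.

*Step 3.* If an output interval $J$ ends at $i+1$, delete the strings whose substring on $J$ is not in $S$. By (7.5), the loss is at most $(4L+2)\epsilon$.

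The total loss is at most $8L\epsilon$, and the result is $\nu^{i+1}$. At the end, $\nu^L$ has mass at least $1-8L^2\epsilon$ and is supported on transcripts of valid labels. Every $\Gamma$ maps these labels into $S$, so there are at most $K$ of them.

It remains to compare linked words. Let $\omega$ and $\omega'$ be their marginals under the final measures of the two nodes, and let $\bar\omega=\max\{\omega,\omega'\}$ pointwise. Let $q_H$ be the common distribution in the second group of equations. At both nodes, $\pi_{H,J}(y)\le q_H(H_\ell y)$. Hence (7.4) gives

$$\mathbb E_H\sum_y[\bar\omega(y)-q_H(H_\ell y)]_+\le8L\epsilon .$$

The measure $\bar\omega$ has at most $2K$ support points and mass at most 2. By Proposition 5.1, $H_\ell$ becomes injective on its support after deletions of average mass at most $2\epsilon$. Since $|q_H|=1$, we obtain $|\bar\omega|\le1+(8L+2)\epsilon$. Therefore

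$$|\min\{\omega,\omega'\}|=|\omega|+|\omega'|-|\bar\omega|\ge1-(16L^2+8L+2)\epsilon\ge1-1/\Lambda .$$

Normalizing the final measures only increases them. After normalization, linked words are thus within distance $1/\Lambda$. We have proved the following simulation theorem.

**Theorem 7.3** *Let a label system have $N$ nodes and sufficiently large complexity $\Lambda$, and let $1\le k\le\Lambda$. One can construct a marked polyhedron $\mathcal P$ with $2^k$ marked variables and at most $N2^{k+\log^{O(1)}\Lambda}$ variables in all, in time polynomial in this bound, with two properties:*

(a) *If the system is solvable, then $\operatorname{opt}\mathcal P\le N\Lambda^{O(1)}$.*

(b) *If $\operatorname{opt}\mathcal P<2^{k-1}$, then the system is $(2^k\Lambda^\alpha,1/\Lambda)$-solvable.*

## 8 The threshold in terms of $n$

Take a 3-CNF formula with $s$ clauses, where $s$ exceeds an absolute constant, and an integer $k\ge1$. Apply Theorem 2.1(a). Put

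$$R=\max\{k,\lceil\log s\rceil^2\},\qquad w=5R,$$

and regard each Boolean variable as the first bit of a variable in $\mathbb F^w$. Theorem 2.1(b) supplies a $(2^{2R},1/R)$-lossless family of $R^{O(1)}$ maps $(\mathbb F^w)^R\to\mathbb F^w$.

Form the label system of Sect. 6, using the least height $\tau\ge1$ that accommodates the variables. Then $R^\tau\le Rs^{O(1)}$. It follows that $\tau=O(\sqrt R)$ and that there are $(sk)^{O(1)}$ nodes. The complexity $\Lambda$ can be chosen with $R\le\Lambda\le R^{O(1)}$. For large $s$, we have

$$2^k\Lambda^\alpha\le2^{2R}\quad\text{and}\quad(6\tau+1)/R<\gamma_0 .$$

By Proposition 6.1 and Theorem 7.3, we obtain a polyhedron $\mathcal P_k$ with $2^k$ marked variables and $n_k$ variables in all, where, for an absolute integer constant $C_1$,

$$n_k\le(sk)^{C_1}2^{k+g(k)},\qquad g(k)=\lceil\log(k+\log s)\rceil^{C_1},\tag{8.1}$$

and

$$\operatorname{opt}\mathcal P_k\le(sk)^{C_1}\ \text{ if the formula is satisfiable},\qquad\operatorname{opt}\mathcal P_k\ge2^{k-1}\ \text{ otherwise}.\tag{8.2}$$

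The factor $2^{g(k)}$ can be superpolynomial in $sk$. However, it occurs in (8.1) and not in (8.2), and a second round removes it.

Put $k'=g(k)$, and write $\mathcal P_{k'}=\{\mathbf r'\ge\mathbf 0:\mathbf B'\mathbf r'=\mathbf b'\}$. Define $\mathcal P$ by

$$\mathbf r\in\mathcal P_k,\qquad\mathbf r^i\ge\mathbf 0,\quad\mathbf B'\mathbf r^i=r_i\mathbf b'\quad\text{for each marked index }i\text{ of }\mathcal P_k .$$

Mark only the marked components of the vectors $\mathbf r^i$. If $r_i>0$, then $\mathbf r^i/r_i\in\mathcal P_{k'}$. If $r_i=0$, we may take $\mathbf r^i=\mathbf 0$. By (8.2), $\operatorname{opt}\mathcal P\le(sk)^{C_1}(sk')^{C_1}$ when the formula is satisfiable, and $\operatorname{opt}\mathcal P\ge2^{k+k'-2}$ otherwise.

For large $s$, uniformly in $k$, we have

$$k'\le k+\log s,\qquad g(k')=O\big((\log\log(sk))^{C_1}\big)\le\log(sk).$$

Hence the number of variables in $\mathcal P$ is

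$$n=n_k+2^kn_{k'}\le(sk)^{O(1)}2^{k+k'} .$$

In the unsatisfiable case, this gives $\operatorname{opt}\mathcal P\ge n/(sk)^{O(1)}$. Proposition 4.1 now yields the main reduction.

**Theorem 8.1** *There are an absolute constant $C_0$ and a deterministic algorithm with the following property. Given a 3-CNF formula with a sufficiently large number $s$ of clauses and an integer $k\ge1$, it runs in time $(s2^k)^{O(1)}$. It either correctly declares the formula unsatisfiable, or produces a solvable linear program (1.1) with $n\ge2^k$ variables and a feasible point $\mathbf x\in\{0,1\}^n$ such that*

$$E_1(\mathbf x)\le(sk)^{C_0}\ \text{ if the formula is satisfiable},\qquad E_1(\mathbf x)\ge\frac{\sqrt n}{(sk)^{C_0}}\ \text{ otherwise}.$$

Any ratio smaller than $\sqrt n/(sk)^{2C_0}$ separates the two cases. Let $\gamma$ be the constant in H1, and take $k=\lceil s^\gamma\rceil$. Then $sk\le(\log n)^{1+1/\gamma}$, and the reduction followed by a polynomial-time estimator runs in time $2^{O(s^\gamma)}$. Alternatively, take $k=\lceil(5C_0/\epsilon)\log s\rceil$ for a fixed $\epsilon>0$. Then the time is polynomial, and $(sk)^{2C_0}<n^\epsilon$ for large $s$. These two choices give our final result.

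**Theorem 8.2** *Under* H1*, if $C>2C_0(1+1/\gamma)$, then no polynomial-time estimator has ratio $\sqrt n/(\log n)^C$ for all large $n$. If only $\mathrm P\ne\mathrm{NP}$ is assumed, then none has ratio $n^{1/2-\epsilon}$ for all large $n$, for any fixed $\epsilon>0$. Both statements hold for linear programs at feasible points $\mathbf x\in\{0,1\}^n$.*

Since $E_1(\mathbf x)^2=\operatorname{opt}\mathcal P$ in the construction, H1 also excludes the ratio $n/(\log n)^{2C}$ for minimizing the number of nonzero marked variables in a polyhedron with $n$ variables in all.

## 9 Conclusions

Sorting the components of $\mathbf x\ge\mathbf 0$ and solving convex quadratic programs approximates $E_1(\mathbf x)$ within $O(1+\sqrt{p/\log n})$. Under H2, no polynomial-time method has a ratio of smaller order than $\sqrt{p/\log n}$. Under H1, the best ratio in terms of the dimension is $\sqrt n$ divided by a bounded power of $\log n$. Thus, in the worst case and under these hypotheses, an efficient method for the nonconvex multiplier problem can gain very little over this simple procedure.

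We have not determined the exact power of $\log n$. Our instances also use large coefficients, and we do not know whether the same thresholds hold for well-conditioned data.
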